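\documentclass[11pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}

\title{The Capacity of Interactive Secure Aggregation for Histograms and Integer Sums with a Key Dealer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Secure aggregation lets a server learn the sum of $n$ users' vectors and nothing else. An integer sum, such as a histogram, carries more information than any one input, and a one-round protocol makes every user pay for the entire sum. What does security cost when users may speak more than once?

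We study this question when a dealer supplies correlated keys of unrestricted size, messages are broadcast, and an honest-but-curious server colludes with up to $t$ users. If all entries are i.i.d.\ with a finitely supported integer law $P$, and error and leakage must vanish, the optimal number of bits per user and coordinate is exactly
\[
 H(P)+\sum_{r=2}^n\frac{H(P^{*r})-H(P^{*(r-1)})}{\max\{r,n-t\}},
\]
where $P^{*r}$ is the $r$-fold convolution. For fixed $P$ this is bounded in $n$, however many users collude. For worst-case inputs from any set $\X\subseteq\{0,\ldots,q\}^d$ and perfect security, the same expression with logarithms of sumset sizes gives the cost within a factor $4+o(1)$, provided $n^2\log(nq)=o(\log|\X|)$. Under that condition we obtain the exact leading term for $k$-sparse histograms with $k=o(d)$. For fixed $n$ and $k$, we also determine the cost within $O(1)$ bits at every fixed $\ell_1$ distortion and failure probability.
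\end{abstract}

\section{Introduction}

A server often collects a histogram in order to avoid collecting the underlying data. Ye and Fan~\cite{yefan} recently found the communication needed for this task when $n$ users hold $k$-sparse binary vectors whose dimension tends to infinity; see also~\cite{fan}. Their converse shows that an accurate protocol lets the server identify active coordinates of individual users. In their model, where all shared randomness is public, accuracy therefore conflicts with privacy. Secure aggregation~\cite{bonawitz,zhaosun} avoids the conflict by using keys that the server does not see. We study what this costs, for sparse histograms and for integer sums in general.

There are $n\ge2$ users. User $i$ holds $x_i$ in a nonempty set $\X\subseteq\{0,\ldots,q\}^d$, where $q\ge1$. The server wants
\[
 s=\sum_{i=1}^nx_i,\qquad\text{or equivalently}\qquad u=s/n.
\]
Sparse histograms correspond to $\X_{k,d}=\{x\in\{0,1\}^d:\|x\|_0\le k\}$ with $1\le k\le d$. We write $r\X=\X+\cdots+\X$ for the $r$-fold sumset.

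A dealer draws $(R,Z_1,\ldots,Z_n)$ from an arbitrary finitely supported law, independently of the inputs. Everyone sees $R$, and only user $i$ sees the key $Z_i$. The users then write a bounded number of bits on a public board, and each bit is counted once. The board and $R$ determine whether the protocol stops and who writes next. The next bit is a function of the board, $R$, and the writer's input and key. The server computes its output from $R$ and the final board $\Pi$. The cost is $\max_x\E|\Pi|$. Unlike in~\cite{yefan}, messages are thus self-delimiting, since silence could otherwise carry unlimited information in an interactive protocol.

\begin{definition}
Let $0\le t\le n-1$. A protocol is \emph{$t$-secure} if, for every $T\subseteq[n]$ with $|T|\le t$, the law of $(R,Z_T,\Pi)$ depends on the input only through $(x_T,s)$.
\end{definition}

Let $C_t(\X)$ be the infimum cost of $t$-secure protocols that always output $s$. For $\X=\X_{k,d}$, let $C_t(D,\delta)$ be the infimum cost of $t$-secure protocols that are $(D,\delta)$-accurate in the sense of~\cite{yefan}, meaning that $\Prob(\|\hat u-u\|_1\le D)\ge1-\delta$ on every input. We also use the Shannon-theoretic formulation.

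\begin{definition}
Let $P$ be a law on $\{0,\ldots,q\}$, let all $nd$ entries of $X=(X_1,\ldots,X_n)$ be i.i.d.\ with law $P$, and let $S=\sum_iX_i$. A \emph{$(t,\varepsilon)$-protocol} outputs $S$ with probability at least $1-\varepsilon$. In addition, for each $|T|\le t$, the law of $(X,R,Z_T,\Pi)$ is within total variation distance $\varepsilon$ of one in which $(R,Z_T,\Pi)$ is generated from $(X_T,S)$ alone. The \emph{optimal rate} $\rho_t(P)$ is the infimum of all $\rho$ such that, for every $\varepsilon>0$ and all large $d$, some $(t,\varepsilon)$-protocol never writes more than $nd\rho$ bits.
\end{definition}

A shift reduces any finitely supported integer law to this case. We use $\log$ for base $2$ and $\ln$ for base $e$, and we put $\mathcal H_n=1+\frac12+\cdots+\frac1n$.

\section{Overview}

\subsection{Prior Works and Existing Results}

\emph{Zero-sum masking} goes back to Chaum's dining cryptographers~\cite{chaum}. For uniform inputs added in a finite field, Zhao and Sun~\cite{zhaosun} showed that it has the optimal one-round communication and key rates for every $t$. In that setting the sum has the same entropy as one input. Integer sums are usually handled by choosing a modulus large enough to prevent overflow~\cite{bonawitz}, which adds about $\log n$ bits per coordinate.

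\emph{One-round lower bounds} show that such an overhead is unavoidable without interaction. The closest earlier work is that of Chen, \"Ozg\"ur, Cormode, and Bharadwaj~\cite{chen}. In their model each user must send at least $H(S)$ bits, which is $\Theta(n\log d)$ for one-hot inputs with $d\gg n$. Sun~\cite{sunanon} found a factor $n$ for anonymous transmission by a single sender.

\emph{One-time truth tables}, due to Ishai, Kushilevitz, Meldgaard, Orlandi, and Paskin-Cherniavsky~\cite{ikmop}, use interaction. Users publish masked inputs and then open shares of the table entry that these select. With ramp shares~\cite{ramp,fy}, each user sends about $\log|\X|+(\log|n\X|)/(n-t)$ bits. For $t=n-2$ every user still pays for half of the output. Tang, Zhu, and Tang~\cite{tang} give a scheme for top-$K$ aggregation that uses secret-shared permutations.

\emph{Interactive secure summation} is studied by Chor and Kushilevitz~\cite{ck} and in a recent preprint of Sun~\cite{sun}, with which we have not made a detailed comparison. Data, Prabhakaran, and Prabhakaran~\cite{dpp} developed entropy lower bounds for secure three-party computation. We know of no earlier exact rate for interactive secure integer sums with general $n$ and $t$.

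\subsection{Our Contributions}

One functional governs our results. Put
\[
 \omega_1=1,\qquad \omega_r=\frac1{\max\{r,n-t\}}\quad(2\le r\le n),\qquad\omega_{n+1}=0.
\]
For $a=(a_1,\ldots,a_n)$ and $a_0=0$, define
\begin{equation}
 \Phi_t(a)=\sum_{r=1}^n\omega_r(a_r-a_{r-1})=\sum_{r=1}^n(\omega_r-\omega_{r+1})a_r.
 \label{eq:phi}
\end{equation}
The second form shows that $\Phi_t(a)$ is a convex combination of the $a_r$.

Our main result, Theorem~\ref{thm:capacity}, states that for every $P$, $n$, and $t$,
\[
 \rho_t(P)=\Phi_t\bigl(H(P),H(P^{*2}),\ldots,H(P^{*n})\bigr).
\]
With unrestricted collusion, the information that an $r$th summand adds to the sum thus costs each user a fraction $1/r$ of its length. The protocol needs at most $2n$ rounds, and the converse allows any number.

Theorem~\ref{thm:worst} treats long worst-case inputs with perfect security. It characterizes the cost through the growth of $|r\X|$, within a factor $4+o(1)$ in general and to first order for sparse histograms. Theorem~\ref{thm:distortion} is the secure counterpart of the heterogeneous characterization in~\cite{yefan}, for the same regime of fixed $n,k,D,\delta$. Table~\ref{tab} shows some consequences.

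\begin{table}[!ht]
\centering
\caption{Leading terms of the bits per user for the exact sum, with $t=n-2$, fixed $n,k,q,P$, and $d\to\infty$. The one-round lower bounds assume perfect security and zero error.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Method & i.i.d., per coordinate & $\{0,\ldots,q\}^d$, per coordinate & $k$-sparse\\
\midrule
No security & $H(P)$ & $\log(q+1)$ & $k\log d$\\
One-round lower bound~\cite{chen} & $H(P^{*n})$ & $\log(nq+1)$ & $nk\log d$\\
Table with ramp shares~\cite{ikmop,ramp} & $H(P)+\frac12H(P^{*n})$ & $\log(q+1)+\frac12\log(nq+1)$ & $(1+\frac n2)k\log d$\\
Ours: optimal cost & $\sum_r\frac1r[H(P^{*r})-H(P^{*(r-1)})]$ & at most $\log(q+1)+1.14$ & $\mathcal H_nk\log d$\\
\bottomrule
\end{tabular}
\end{table}

The protocol releases a hash of the sum in stages. Once a coalition can predict the next part, the keys need not hide that part from it, and shorter shares suffice. We combine truth tables and ramp sharing with linear hashing in the manner of K\"orner and Marton~\cite{km}. The main new step is to make the unused table entries harmless. It uses an inclusion--exclusion construction of the kind introduced by Shearer~\cite{shearer}.

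The converse adds users to the coalition one at a time. Its base case extends the entropy count of~\cite{zhaosun} to interaction. Its use of exchangeable users to produce harmonic weights resembles the converse of Maddah-Ali and Tse~\cite{mat} for broadcast with delayed channel state.

All results concern communication only. Our keys have size exponential in $n\log|\X|$, and we do not treat dropouts or users who deviate from the protocol.

Section~\ref{sec:upper} builds the protocol, and Section~\ref{sec:lower} gives the converse and the characterizations. Section~\ref{sec:cost} evaluates them. The appendices contain the full proofs.

\section{Upper Bounds via Staged Release}
\label{sec:upper}

Take $n=3$ and $t=1$. Suppose that the users hold items $\alpha,\beta,\gamma$ in a large field and want to publish the multiset of these items. Each first writes its item plus a zero-sum mask, which reveals $\alpha+\beta+\gamma$. The masked items select an entry of a table prepared by the dealer. That entry holds shares of $\alpha\beta+\beta\gamma+\gamma\alpha$, each half a symbol long and individually uniform. After these shares are opened, every user can solve for the other two items as an unordered pair. Each then writes a third of $\alpha\beta\gamma$. The cost per user is $1+\frac12+\frac13$ symbols.

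For general $n$, stage $r$ should use shares of relative length $1/r$. Such shares reveal information to coalitions of more than $n-r$ users. This is harmless for the entry that is actually opened, because those coalitions can already predict its value. However, they also hold shares of the entries for all other masked inputs, and comparing entries could expose the honest users' masks.

We therefore require that a coalition's part of \emph{every} entry have a law determined by the inputs that the entry assigns to the coalition itself. This is a no-signaling condition~\cite{pr}. The next lemma achieves it even for entries at which different coalitions make conflicting predictions.

\begin{lemma}[Releasing a predictable value]
\label{lem:release}
Let $1\le r\le n$ and $\ell\ge1$ be integers, and call $T\subseteq[n]$ \emph{large} if $|T|>n-r$. Let $\xi=(\xi_1,\ldots,\xi_n)$ range over a finite product set, and let $y(\xi)$ take values in a finite set $\mathcal Y$. For every large $T$ and every $\xi_T$, let $\mathcal C_T(\xi_T)\subseteq\mathcal Y$ be a set of at most $\ell$ candidates.

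There is a way to draw tokens $K_1,\ldots,K_n$ given $\xi$, and a fixed-length two-round procedure in which user $j$ uses only $K_j$ and the board, with the following properties. Each user writes at most
\[
 \tfrac1r\log|\mathcal Y|+\log\ell+2r\log(2n)
\]
bits, and for every coalition $Q\ne[n]$:
\begin{enumerate}
\item[(i)] The law of $K_Q$ depends only on $\xi_Q$.
\item[(ii)] If $y(\xi)\in\mathcal C_T(\xi_T)$ for every large $T$, the written bits determine $y(\xi)$, and their joint law with $K_Q$ depends only on $(\xi_Q,y(\xi))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
The dealer hides a true sharing of $y(\xi)$ in a shuffled list of decoys. A decoy is a sharing of a candidate in which some shares are replaced by noise. Inclusion--exclusion gives numbers of decoys for which each coalition's view depends only on its own candidates. The position of the true sharing is shared among all users. Appendix~\ref{app:upper} has the details.
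\end{proof}

Given sets $\A_1,\ldots,\A_n$, call an input \emph{regular} if, for every $r$, the inputs of any $r$ distinct users have their sum in $\A_r$. Security on regular inputs means that the condition of Definition~1 holds among these inputs. If $\A_r=r\X$, every input is regular.

\begin{lemma}[Staged release]
\label{lem:staged}
Let $\F$ be a finite field, let $\A_1,\ldots,\A_n\subseteq\F^N$, and let $b_1\le\cdots\le b_n$ be nonnegative integers. Fix a $b_n\times N$ matrix over $\F$, and let $\phi_r$ be the linear map given by its first $b_r$ rows. Suppose that each $\phi_r$ is at most $\ell$-to-one on $\A_r$. Then some fixed-length protocol with at most $2n$ rounds computes the sum in $\F^N$ correctly and $t$-securely on regular inputs, and each user writes at most
\[
 \Phi_t(b)\log|\F|+O(n\log\ell+n^2\log n)
\]
bits.
\end{lemma}

A random matrix turns this into a bound that depends only on the sizes of the sets. The implied constants in Lemma~\ref{lem:staged} and in the next theorem are absolute.

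\begin{theorem}[General upper bound]
\label{thm:upper}
Let $\A_r\subseteq r\X$ and $\log|\A_r|\le a_r$, where $0\le a_1\le\cdots\le a_n$. Some fixed-length protocol computes $s$ correctly and $t$-securely on regular inputs, and each user writes at most
\[
 \Phi_t(a)+O\Bigl(\sqrt{na_n\log(nq)}+n^2\log(nq)\Bigr)
\]
bits.
\end{theorem}

\section{Lower Bounds on Communication}
\label{sec:lower}

A coalition cannot tell which honest user holds which input. Telling it one more input must therefore improve its prediction of each user's bits by the same amount, whoever the owner is. On the other hand, giving it the owner's key as well makes the owner's bits completely predictable. The converse compares these two facts.

Let $W=(W_1,\ldots,W_n)$ be random in $\X^n$ and independent of the dealer's variables. For a permutation $\sigma$, run the protocol with user $\sigma(r)$ holding $W_r$. Let $\mathcal E$ be an event of positive probability determined by $(W,R,\Pi)$, and let $\Prob_\sigma$ be the law of this experiment conditioned on $\mathcal E$. For a secure protocol, the law of $(W,R,\Pi)$ does not depend on $\sigma$. We write $W_{>r}=(W_{r+1},\ldots,W_n)$.

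\begin{lemma}[Security forces harmonic weights]
\label{lem:chain}
Suppose that a $t$-secure protocol satisfies
\[
 I(W_r;\Pi\mid R,W_{>r},Z_T)\ge e_r\quad\text{under }\Prob_\sigma
\]
for all $\sigma$, $r$, and $T\subseteq[n]$. Then
\begin{equation}
 \E\bigl[\,|\Pi|\bigm|\mathcal E\,\bigr]\ge n\sum_{r=1}^n\omega_re_r.
 \label{eq:chain}
\end{equation}
For a $(t,\varepsilon)$-protocol of length at most $\Lambda$, with $W$ drawn from its i.i.d.\ input law and no conditioning, the same holds with an additive loss of at most $c_n(\varepsilon\Lambda+1)$, where $c_n$ depends only on $n$.
\end{lemma}

\begin{proof}[Proof sketch]
Let $G_r$ be the average entropy of the board given $R$ and the inputs and keys of all but $r$ users. Revealing $W_r$ removes at least $e_r$ bits. For $r>n-t$, the remaining entropy splits among the $r$ writers in a way that does not depend on who owns $W_r$. Revealing the key of a random owner therefore removes at least a fraction $1/r$ of it. This gives
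\[
 \frac{G_r}r\ge\frac{G_{r-1}}{r-1}+\frac{e_r}r.
\]
A separate count handles $r=n-t$. Appendix~\ref{app:lower} has the details.
\end{proof}

For i.i.d.\ inputs, $I(W_r;S\mid W_{>r})=d\,[H(P^{*r})-H(P^{*(r-1)})]$. Theorem~\ref{thm:upper} with typical sets then meets this lower bound.

\begin{theorem}[Capacity for every source]
\label{thm:capacity}
For every law $P$ on $\{0,\ldots,q\}$, every $n\ge2$, and every $0\le t\le n-1$,
\[
 \rho_t(P)=H(P)+\sum_{r=2}^n\frac{H(P^{*r})-H(P^{*(r-1)})}{\max\{r,n-t\}}.
\]
\end{theorem}

For worst-case inputs we use sumsets in place of typical sets. Security is then perfect and there is no error.

\begin{theorem}[Worst-case inputs]
\label{thm:worst}
Let $\X\subseteq\{0,\ldots,q\}^d$, $a_r=\log|r\X|$, and $\Delta=n\sqrt{a_1\log(nq)}+n^2\log(nq)$. Then
\begin{equation}
 \tfrac14\Phi_t(a)\le\frac{C_t(\X)}n\le\Phi_t(a)+O(\Delta).
 \label{eq:sumset}
\end{equation}
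For $\X=\X_{k,d}$, put $\Psi=k\sum_{r=1}^n\omega_r\log\bigl(1+\frac d{rk}\bigr)$. Then
\begin{equation}
 \Psi-6k\le\frac{C_t(\X_{k,d})}n\le\Psi+3k+O(\Delta).
 \label{eq:sparse}
\end{equation}
The implied constants are absolute. In particular, $C_t(\X_{k,d})\sim n\Psi$ whenever $k=o(d)$ and $n^2\log n=o(k\log(d/k))$.
\end{theorem}

Since $\Phi_t(a)\ge a_1$, the term $\Delta$ is negligible when $n^2\log(nq)=o(\log|\X|)$. The last statement of the theorem allows $nk/d$ to tend to zero, to a constant, or to infinity, so it covers heavily overlapping supports.

We finally allow distortion. Without security, it suffices to report $nk-\lfloor nD\rfloor$ entries~\cite{yefan}. With security, the reported entries might all belong to a small group of users, and the protocol must be prepared for every such group.

\begin{theorem}[Secure communication with distortion]
\label{thm:distortion}
Fix $n$, $k$, $t$, $0\le D<k$, and $0\le\delta<1$. Put $m=nk-\lfloor nD\rfloor$ and $\mu_r=\min\{rk,m\}$. As $d\to\infty$,
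\[
 C_t(D,\delta)=(1-\delta)\,n\,\Phi_t(\mu)\log d+O(1).
\]
\end{theorem}

\section{The Communication Cost of Security}
\label{sec:cost}

We first check that the one-round bound of~\cite{chen} holds in our model. Suppose that each user sends one self-delimiting message $M_i$ without reading the board. The law of $(R,M_{-i})$ does not depend on $x_i$. By $0$-security it is invariant under permutations of the inputs, so it depends on no input at all. If the sum is always recovered, every prior therefore satisfies
\[
 \E|M_i|\ge I(X;M_i\mid R,M_{-i})=I(X;\Pi\mid R)\ge H(S).
\]
Taking $S$ uniform gives $\log|n\X|$ bits per user. The next theorem shows how much of this overhead remains with interaction.

\begin{theorem}[Small and large costs of security]
\label{thm:regimes}
\leavevmode
\begin{enumerate}
\item[(a)] For all $n$ and $t$,
\[
 \rho_t(P)\le\tfrac12\log\bigl(2\pi e(\operatorname{Var}P+\tfrac1{12})\bigr)+0.57,
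 \qquad
 \limsup_{d\to\infty}\frac{C_t(\{0,\ldots,q\}^d)}{nd}\le\log(q+1)+1.14.
\]
\item[(b)] Suppose that $t\ge n-2$, $\nu=\min\{n,d/k\}\to\infty$, and $n^2\log n=o(k\log(d/k))$. Then
\[
 \frac{C_t(\X_{k,d})}{nk\log(d/k)}\sim\Bigl(1-\frac{\ln\nu}{2\ln(d/k)}\Bigr)\ln\nu.
\]
\item[(c)] In the regime of Theorem~\ref{thm:distortion}, the ratio of $C_t(D,\delta)$ to the insecure heterogeneous cost of~\cite{yefan} tends to $n\Phi_t(\mu)/m$. For $D=0$, this equals $2-1/n$ if $t=0$ and $\mathcal H_n$ if $t\ge n-2$. For $m\le k$, it equals $n$ for every $t$.
\end{enumerate}
\end{theorem}

By (a), interaction replaces the $\log n$ overflow bits by a constant. Within the range of (b), the overhead for sparse histograms stops growing to first order once $n$ reaches $d/k$, where it is $\frac12\ln(d/k)$. By (c), distortion is less useful under security. For even $n$ and $t\ge n-2$, the choice $D=k/2$ halves the insecure cost but multiplies the secure cost only by $\mathcal H_{n/2}/\mathcal H_n$.

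Lemma~\ref{lem:release} does not use addition. It shows that, for long inputs, no function costs much more per input bit than a sparse histogram, whatever the length of its output.

\begin{theorem}[Arbitrary functions]
\label{thm:any}
Every function $f$ of $n$ inputs of $b\ge1$ bits each has an error-free protocol in which each user writes at most $(1+\mathcal H_n)b+O(n^2\log n+n\log b)$ bits, and the law of $(R,Z_T,\Pi)$ depends only on $(x_T,f(x))$ for every $T\ne[n]$.
\end{theorem}

Theorem~\ref{thm:distortion} with $k=1$ and $D=\delta=0$ shows that the coefficient $1+\mathcal H_n$ cannot be replaced by anything below $\mathcal H_n$.

\section{Conclusion}

With a key dealer and a public board, the cost of secure aggregation is governed by the growth of partial sums. For i.i.d.\ entries the optimal rate is the weighted average~\eqref{eq:phi} of their entropies. For long worst-case inputs, sumset sizes give the order of the cost, and they give its leading term for sparse histograms.

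We have not found the exact worst-case constant for dense inputs, and our bounds need not match when $\log|\X|$ is at most of order $n^2\log(nq)$. We also do not know whether the optimal rate can be approached with keys of size polynomial in $n$ and $d$.

\section*{AI Statement}
This paper and its proofs were produced by an AI system. They have not been refereed or checked with a proof assistant.

\appendices

\section{Omitted Proofs in Section~\ref{sec:upper}}
\label{app:upper}

We use standard \emph{$r$-ramp sharing}~\cite{ramp,fy} of a secret in $\mathcal Y$. Take a field of size $2^c$ with $c=\lceil\max\{\frac1r\log|\mathcal Y|,\log(2n)\}\rceil$. Choose a uniformly random polynomial of degree less than $n$ whose values at $r$ fixed points encode the secret. The shares are its values at $n$ other points. All $n$ shares determine the secret, and any $n-r$ of them are jointly uniform.

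\subsection{Proof of Lemma~\ref{lem:release}}
\begin{proof}
Fix $\xi$. For $y\in\mathcal Y$, let $\mathcal K_y$ be the family of large sets $T$ such that $y\in\mathcal C_{T'}(\xi_{T'})$ for every large $T'\subseteq T$. Membership of $T$ depends only on $\xi_T$, and $\mathcal K_y$ is closed under taking large subsets. For large $G$, define
\[
 N(y,G)=\sum_{T\in\mathcal K_y,\ T\supseteq G}(-1)^{|T\setminus G|}(2n)^{n-|T|}.
\]
If $G\notin\mathcal K_y$, the sum is empty. Otherwise,
\[
 N(y,G)\ge(2n)^{n-|G|}\Bigl(1-\sum_{i\ge1}\binom ni(2n)^{-i}\Bigr)\ge(2n)^{n-|G|}(2-\sqrt e)>0.
\]
Thus $N(y,G)$ is a nonnegative integer. M\"obius inversion gives, for every large $T$,
\begin{equation}
 \sum_{G\supseteq T}N(y,G)=(2n)^{n-|T|}\,\mathbf 1\{T\in\mathcal K_y\}.
 \label{eq:mobius}
\end{equation}

Form a list with $N(y,G)$ copies of each pair $(y,G)$. Every large $G$ contains a set of size $n-r+1$, and each such set belongs to $\mathcal K_y$ for at most $\ell$ values of $y$. By~\eqref{eq:mobius}, the length of the list is at most
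\[
 \binom n{r-1}\ell(2n)^{r-1}\le\ell(2n)^{2(r-1)}=:L.
\]
Pad the list to length $L$ with pairs $(y_0,\emptyset)$, for an arbitrary $y_0$, and shuffle it uniformly.

For each pair $(y,G)$, draw a fresh $r$-ramp sharing of $y$. Give the true shares to the users in $G$ and independent uniform field elements to the others. If $[n]\in\mathcal K_{y(\xi)}$, the pair $(y(\xi),[n])$ occurs exactly once, and we let $J\in\mathbb Z_L$ be its position. Otherwise let $J=0$. Split $J$ into $n$ uniform additive shares modulo $L$. Token $K_j$ consists of user $j$'s share of $J$ and its $L$ field elements.

The users first write their shares of $J$ and then their field elements at position $J$. This takes $\lceil\log L\rceil+c$ bits each, which is within the stated bound because $\log(2n)\ge2$.

To prove (i), fix $Q\ne[n]$. Its shares of $J$ are uniform and independent of the list. The field elements that it receives from a pair $(y,G)$ have a law determined by $(y,G\cap Q)$, and this law is uniform unless $G\cap Q$ is large. For large $T\subseteq Q$, equation~\eqref{eq:mobius} shows that the number of pairs with label $y$ and $G\cap Q\supseteq T$ depends only on $\xi_Q$. By M\"obius inversion within $Q$, so does the number with $G\cap Q=T$. All the remaining pairs give the uniform law, and $L$ is fixed. Hence the multiset of the $L$ laws depends only on $\xi_Q$. The order is uniform and the draws are independent, which proves (i).

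Under the hypothesis of (ii), $[n]\in\mathcal K_{y(\xi)}$, so the procedure opens a true sharing of $y(\xi)$. The tokens $K_Q$ and the written bits consist of three things: an additive sharing of the uniform position $J$, a fresh ramp sharing of $y(\xi)$, and the elements of $Q$ from the other $L-1$ pairs in uniform order. The laws of the latter form the multiset in (i), with one copy of the law for $(y(\xi),Q)$ removed. This description depends only on $(\xi_Q,y(\xi))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:staged}}
\begin{proof}
Write $v_j$ for the inputs and $v$ for their sum, and put $\A_0=\{0\}$. Number the elements of each fiber of $\phi_r$ on $\A_r$, obtaining a map $\iota_r:\A_r\to\mathbb Z_\ell$. Set $\iota_r=0$ outside $\A_r$.

\emph{Stage 1.} The dealer draws uniform $z_1,\ldots,z_n\in\F^{b_1}$ subject to $\sum_jz_j=0$, and independent uniform $z'_j\in\mathbb Z_\ell$. User $j$ receives the masks $(z_j,z'_j)$ and writes
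\[
 c_j=\bigl(\phi_1(v_j)+z_j,\ \iota_1(v_j)+z'_j\bigr).
\]
The board now determines $\phi_1(v)$. For every possible message $c_j$, let $\xi_j(c_j)$ be the unique element of $\A_1$ that would produce it, or $0$ if there is none. This map depends only on the masks of user $j$.

\emph{Stage $r$, for $2\le r\le n$.} Let $\psi_r$ be the map given by rows $b_{r-1}+1,\ldots,b_r$, and put $y(\xi)=\psi_r(\sum_j\xi_j)$. For every possible $c=(c_1,\ldots,c_n)$ and every $w\in\F^{b_{r-1}}$, the dealer independently prepares a table entry with $\xi_j=\xi_j(c_j)$.

If $r\le n-t$, the entry is an $(n-t)$-ramp sharing of $y(\xi)$. Any $t$ shares are uniform, so the conclusions of (i) and (ii) hold for coalitions of size at most $t$. If $r>n-t$, the entry consists of the tokens of Lemma~\ref{lem:release} with parameter $r$ and candidates
\[
 \mathcal C_T(\xi_T)=\Bigl\{\psi_r(v'):\ v'\in\sum_{j\in T}\xi_j+\A_{n-|T|},\ \ \phi_{r-1}(v')=w\Bigr\}.
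\]
For large $T$ we have $h=n-|T|\le r-1$. If $h\ge1$, then $w$ and $\xi_T$ determine $\phi_h(v'-\sum_{j\in T}\xi_j)$, so there are at most $\ell$ candidates. If $h=0$, there is at most one.

The users open the entry indexed by the actual $c$ and by the hash values $w$ released so far. On a regular input, $\xi_j=v_j$ and, by induction, $w=\phi_{r-1}(v)$. Then $v'=v$ is admissible for every large $T$, so the stage releases $\psi_r(v)$.

\emph{Final stage.} For every $c$, the dealer prepares additive shares of $\iota_n(\sum_j\xi_j(c_j))$. Opening the actual entry, together with $\phi_n(v)$, determines $v$.

Stage $r$ costs each user $\omega_r(b_r-b_{r-1})\log|\F|+O(\log\ell+n\log n)$ bits, and the final stage costs $\lceil\log\ell\rceil$. Summing gives the stated length.

For security, fix a regular input and a coalition $Q$ with $|Q|\le t$. Condition on all the masks. The table entries are then independent, and $(c,v)$ determines which of them are opened. By (i), the coalition's part of each unopened entry has a law determined by its own masks. By (ii), its part of each opened entry, together with the bits written, has a law determined by $(v_Q,v)$. The same statements hold for the additive shares of the final stage. Thus the conditional law of the whole view depends only on the masks of $Q$, $c$, $v_Q$, and $v$.

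Finally, given the masks of $Q$, the messages $(c_j)_{j\notin Q}$ are uniform subject to their first components summing to $\phi_1(v-\sum_{j\in Q}v_j)-\sum_{j\in Q}z_j$. Hence the joint law of these masks and $c$ also depends only on $(v_Q,v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Choose a prime $p$ with $nq<p\le2nq$. Reduction modulo $p$ is injective on each $r\X$, so we may work in $\F_p^d$. Put
\[
 g=\max\Bigl\{1,\Bigl\lceil\sqrt{a_n/(n\log p)}\Bigr\rceil\Bigr\},\qquad
 b_r=\Bigl\lceil\frac{(g+1)a_r+\log(2n)}{g\log p}\Bigr\rceil,
\]
and draw a uniformly random matrix. Any $g+1$ affinely independent points have a common image under $\phi_r$ with probability $p^{-gb_r}$. Since
\[
 \sum_{r=1}^n|\A_r|^{g+1}p^{-gb_r}\le\tfrac12,
\]
some matrix has no such collision in any $\A_r$. Each fiber of $\phi_r$ on $\A_r$ then lies in an affine subspace of dimension less than $g$, so Lemma~\ref{lem:staged} applies with $\ell=p^g$.

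We have $b_r\log p\le a_r+a_n/g+\log(2np)$, and $\Phi_t$ is a convex combination. The cost per user is therefore at most $\Phi_t(a)+a_n/g+O(ng\log p+n^2\log n)$. The choice of $g$ gives the claim.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Let $B_1,B_2,\ldots$ be the bits of $\Pi$. For a random variable $V$ that includes $R$, define
\[
 H_j(V)=\E\sum_{\tau:\ j\text{ writes }B_\tau}\log\frac1{\Prob(B_\tau\mid B_{<\tau},V)}.
\]
The writer of $B_\tau$ is determined by $(R,B_{<\tau})$. Thus $H_j(V)$ is the least expected logarithmic loss with which user $j$'s bits can be predicted sequentially from $V$ and the board. It follows that
\begin{equation}
 H(\Pi\mid V)=\sum_{j=1}^nH_j(V),\qquad H_j(V,V')\le H_j(V),
 \label{eq:split}
\end{equation}
and that $H_j(V)=0$ when $V$ includes the input and key of user $j$. These facts hold under every $\Prob_\sigma$.

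We use security only through the following symmetry.
\begin{quote}
(S) If $|T|\le t$, the law of $(W,R,Z_T,\Pi)$ under $\Prob_\sigma$ depends only on the restriction of $\sigma^{-1}$ to $T$.
\end{quote}
Indeed, for each value of $W$, two permutations with the same restriction give the same $x_T$ and the same sum. Conditioning on $\mathcal E$ preserves the equality of laws.

Put $T_r=\{\sigma(r+1),\ldots,\sigma(n)\}$ and $V_r=(R,W_{>r},Z_{T_r})$. Let $G_r$ be the average over $\sigma$ of $H(\Pi\mid V_r)$, and let $h=n-t$.

\emph{Base case.} Fix $\sigma(h+1),\ldots,\sigma(n)$ and put $V=(R,W_{>1},Z_{T_h})$. Revealing $W_h,\ldots,W_2$ in turn gives
\[
 H(\Pi\mid V_h)\ge\sum_{r=2}^he_r+\sum_{j\notin T_h}H_j(V).
\]
By (S), we may evaluate each $H_j(V)$ under a permutation with $\sigma(1)=j$. Under that permutation,
\[
 H_j(V)\ge H_j(V_1)=H(\Pi\mid V_1)\ge I(W_1;\Pi\mid V_1)\ge e_1.
\]
There are $h$ such users, so
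\begin{equation}
 \frac{G_h}h\ge e_1+\frac1h\sum_{r=2}^he_r.
 \label{eq:base}
\end{equation}

\emph{Induction step.} Let $r>h$. Fix $\sigma(r+1),\ldots,\sigma(n)$, and put $A=[n]\setminus T_r$ and $V=(V_r,W_r)$. By (S), the numbers $H_j(V)$ do not depend on the rest of $\sigma$. The hypothesis gives
\[
 H(\Pi\mid V_r)\ge e_r+\sum_{j\in A}H_j(V).
\]
If $\sigma(r)=i$, then $V_{r-1}=(V,Z_i)$ includes the input and key of user $i$. By~\eqref{eq:split},
\[
 H(\Pi\mid V_{r-1})\le\sum_{j\in A\setminus\{i\}}H_j(V).
\]
The average of the right side over $i\in A$ is $\frac{r-1}r\sum_{j\in A}H_j(V)$. Averaging over $\sigma$ therefore gives
\begin{equation}
 \frac{G_r}r\ge\frac{G_{r-1}}{r-1}+\frac{e_r}r.
 \label{eq:step}
\end{equation}
Given $R$, the possible boards form a prefix-free set. Hence $\E[\,|\Pi|\mid\mathcal E]\ge H(\Pi\mid R)=G_n$. Combining~\eqref{eq:base} and~\eqref{eq:step} proves~\eqref{eq:chain}.

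\emph{Approximate security.} With i.i.d.\ inputs, every $\sigma$ gives the same input law. Two laws compared in (S) are then both within $\varepsilon$ of the same simulated law, so they are within $2\varepsilon$ of each other.

We claim that their values of $H_j(V)$ differ by at most $2\varepsilon(\Lambda+1)+1$. Take the optimal predictor for the first law, and form its Bayesian mixture, with equal weights, with the predictor that always assigns probability $1/2$. On every outcome, the mixture loses at most one bit more than either component. Its loss therefore lies in $[0,\Lambda+1]$, and its mean under the first law is at most $H_j(V)+1$. Changing the law changes this mean by at most $2\varepsilon(\Lambda+1)$. Exchanging the two laws proves the claim.

The argument above uses (S) only to replace values of $H_j(V)$ by one another, and the number of replacements depends only on $n$. This gives the stated loss.
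\end{proof}

We will apply the lemma through the following inequality. Without conditioning, $W$ is independent of $(R,Z_T)$. With $S=\sum_rW_r$, this gives
\begin{equation}
 I(W_r;\Pi\mid R,W_{>r},Z_T)\ge I(W_r;S\mid W_{>r})-H(S\mid R,\Pi).
 \label{eq:info}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:capacity}}
\begin{proof}
Write $E_r=H(P^{*r})$ and $E_0=0$. This sequence is nondecreasing.

For achievability, fix $\eta>0$ and put $a_r=d(E_r+\eta)$. Let $\A_r$ be the set of vectors that have probability at least $2^{-a_r}$ under $(P^{*r})^{\otimes d}$. Then $\log|\A_r|\le a_r$. By the law of large numbers and a union bound over the subsets of users, the input is regular with probability $1-o(1)$. Theorem~\ref{thm:upper} gives a protocol with $d(\Phi_t(E)+\eta)+O(\sqrt d)$ bits per user that is correct on regular inputs.

Given $(x_T,s)$, generate a view from the law shared by all regular inputs with these values, or arbitrarily if there is no such input. The resulting joint law differs from the true one by at most the probability of an irregular input. Hence $\rho_t(P)\le\Phi_t(E)+\eta$.

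For the converse, take a $(t,\varepsilon)$-protocol of length at most $nd\rho$, and draw $W$ from its input law. Independence gives $I(W_r;S\mid W_{>r})=d(E_r-E_{r-1})$. Fano's inequality gives $H(S\mid R,\Pi)\le1+\varepsilon d\log(nq+1)$. By~\eqref{eq:info} and Lemma~\ref{lem:chain},
\[
 nd\rho\ge nd\,\Phi_t(E)-n^2\bigl(1+\varepsilon d\log(nq+1)\bigr)-c_n(\varepsilon nd\rho+1).
\]
Divide by $nd$, let $d\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
\begin{proof}
The numbers $a_r$ are nondecreasing and $a_n\le na_1$. Theorem~\ref{thm:upper} with $\A_r=r\X$ gives the upper bound in~\eqref{eq:sumset}.

For any prior on $\X^n$, put $E_r=H(S\mid W_{>r})$. Then $I(W_r;S\mid W_{>r})=E_r-E_{r-1}$. The worst-case cost is at least the average cost, so~\eqref{eq:info} and Lemma~\ref{lem:chain} give
\begin{equation}
 C_t(\X)\ge n\Phi_t(E).
 \label{eq:prior}
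\end{equation}
Split the indices into blocks $\{1\},\{2\},\{3,4\},\{5,\ldots,8\},\ldots$, and fix the inputs after the last complete block. Make the blocks independent, and make the sum of a block of size $g$ uniform on $g\X$. For each $r$, the set $\{1,\ldots,r\}$ contains a block of size $g\ge r/4$. Conditioning on all other blocks gives $E_r\ge\log|g\X|$. Since $|r\X|\le|g\X|^4$, we get $E_r\ge a_r/4$. This proves~\eqref{eq:sumset}.

Now let $\X=\X_{k,d}$. We use $\omega_r\le1/r$ and the numerical bound
\begin{equation}
 \sum_{r\ge2}\frac1r\log\frac r{r-1}<1.14.
 \label{eq:const}
\end{equation}
We have $a_r\le a'_r:=\log\binom{d+rk}{rk}$ and $a'_1\le k\log(1+d/k)+k\log e$. For $r\ge2$,
\[
 a'_r-a'_{r-1}=\sum_{i=(r-1)k+1}^{rk}\log\Bigl(1+\frac di\Bigr)\le k\log\Bigl(1+\frac d{rk}\Bigr)+k\log\frac r{r-1}.
\]
Therefore $\Phi_t(a)\le\Phi_t(a')\le\Psi+3k$.

For the lower bound, take $k$ disjoint groups of $g=\lfloor d/k\rfloor$ coordinates. Let each user independently choose one uniform coordinate in each group. Given $W_1+\cdots+W_r$, there are at most $r^k$ possible values of $W_r$. Thus $E_r-E_{r-1}\ge k\max\{\log(g/r),0\}$. Since $g\le d/k<g+1$,
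\begin{equation}
 0\le\log\Bigl(1+\frac d{rk}\Bigr)-\max\Bigl\{\log\frac gr,0\Bigr\}\le2\min\Bigl\{\frac rg,\frac gr\Bigr\}\log e.
 \label{eq:gap}
\end{equation}
After multiplication by $1/r$, the right side sums to at most $4\log e<6$. With~\eqref{eq:prior}, this proves~\eqref{eq:sparse}. The last statement follows from $\Psi\ge k\log(d/k)$ and $a_1\le k\log(ed/k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:distortion}}
\begin{proof}
\emph{Upper bound.} As in~\cite{yefan}, nobody speaks with public probability $\delta$, and otherwise $m$ entries are reported. Each user lists its active coordinates and pads the list with zeros to length $k$. The dealer draws a uniform injection from $m$ slots into the $nk$ list positions. It tells each user only which slots are assigned to that user's positions.

Let $d\ge m$, and take a prime $p$ with $d<p\le2d$. User $j$ forms $v_j\in\F_p^m$, which holds its selected list entries in their slots and is zero elsewhere. The server will learn $v=\sum_jv_j$ and output the histogram of its nonzero entries, divided by $n$. At most $nk-m=\lfloor nD\rfloor$ active entries are omitted, so the error is at most $D$.

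Apply Lemma~\ref{lem:staged} with $\A_r=\{v'\in\F_p^m:\|v'\|_0\le rk\}$, $b_r=\mu_r$, and an $m\times m$ Vandermonde matrix with distinct nodes. Any $\mu_r$ columns of its first $\mu_r$ rows are independent. Hence $\phi_r$ is injective on the vectors of $\A_r$ with a given support, and $\ell=2^m$ suffices. The vectors $v_j$ always form a regular input, so each user writes $\Phi_t(\mu)\log d+O(1)$ bits.

Given the injection, the view of a coalition $T$ in this subprotocol has a law determined by $(v_T,v)$. Given only the coalition's part of the injection, $v_T$ is determined by $x_T$. The other slots of $v$ are a uniform ordered sample without replacement from the other users' padded lists. The multiset of those list entries is determined by $s-\sum_{j\in T}x_j$. The protocol is therefore $t$-secure.

\emph{Lower bound.} Take $nk$ disjoint groups of $g=\lfloor d/(nk)\rfloor$ coordinates, and draw $U_i$ uniformly and independently from group $i$. Deal the $U_i$ to the users, $k$ each. By security, the law of $(U,R,\Pi)$ is the same for every fixed way of dealing them. Following the identification idea of~\cite{yefan}, but using the output in place of the posterior, define
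\[
 \theta=\frac{\lfloor nD\rfloor+1-nD}{2n(\lfloor nD\rfloor+1)},\qquad
 \mathcal I=\{a:\hat u(a)>\theta\},\qquad K=\frac{k+D}\theta.
\]
Suppose that $\|\hat u-u\|_1\le D$. Then $\|\hat u\|_1\le k+D$, so $|\mathcal I|\le K$. Moreover, at least $m$ of the $U_i$ lie in $\mathcal I$, since otherwise the error would be at least $(\lfloor nD\rfloor+1)(1/n-\theta)>D$.

For an $m$-subset $J\subseteq[nk]$, let $\mathcal E_J$ be the event that $\|\hat u-u\|_1\le D$ and that $J$ consists of the first $m$ indices $i$ with $U_i\in\mathcal I$. These events are disjoint, and their probabilities $p_J$ sum to at least $1-\delta$.

Fix $J$ with $p_J>0$. Order the $U_i$ so that those indexed by $J$ come first, and let $W_r$ be the indicator vector of the $r$th batch of $k$ items. This batch contains $m_r=\mu_r-\mu_{r-1}$ items indexed by $J$. Conditionally on $\mathcal E_J$,
\[
 H(W_r\mid R,\Pi)\le m_r\log K+(k-m_r)\log g.
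\]
Before conditioning, $W_r$ is uniform on $g^k$ values and independent of $(R,W_{>r},Z_T)$. The conditioned law has relative entropy $\log(1/p_J)$ with respect to the original law. The chain rule for relative entropy therefore gives, after conditioning,
\[
 H(W_r\mid R,W_{>r},Z_T)\ge k\log g-\log(1/p_J).
\]
Both bounds hold for every $\sigma$ and $T$. Lemma~\ref{lem:chain} thus applies with $e_r=m_r\log(g/K)-\log(1/p_J)$. For $g\ge K$, summing over $J$ gives
\[
 \E|\Pi|\ge(1-\delta)\,n\,\Phi_t(\mu)\log\frac gK-n^2\sum_Jp_J\log\frac1{p_J}.
\]
The last sum is at most $2^{nk}$, and $\log(g/K)=\log d-O(1)$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:cost}}

\subsection{Proof of Theorem~\ref{thm:regimes}}
\begin{proof}
(a) Add an independent uniform variable on $[0,1]$ to a sample of $P^{*r}$. The result has differential entropy $H(P^{*r})$ and variance $r\operatorname{Var}P+\frac1{12}$. Comparison with a Gaussian gives
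\[
 H(P^{*r})\le\tfrac12\log\bigl(2\pi e(\operatorname{Var}P+\tfrac1{12})\bigr)+\tfrac12\log r.
\]
For $\X=\{0,\ldots,q\}^d$, we have $\log|r\X|\le d(\log(q+1)+\log r)$. By~\eqref{eq:const}, $\Phi_t$ of the sequence $(\log r)_r$ is less than $1.14$. Theorems~\ref{thm:capacity} and~\ref{thm:worst} now give the two bounds.

(b) Here $\omega_r=1/r$. With $g=\lfloor d/k\rfloor$, inequality~\eqref{eq:gap} gives
\[
 \frac\Psi k=\sum_{r\le\nu}\frac1r\log\frac gr+O(1)=\ln\nu\,\log g-\tfrac12\ln\nu\,\log\nu+O(\log g).
\]
Divide by $\log(d/k)$ and apply Theorem~\ref{thm:worst}.

(c) Ye and Fan~\cite{yefan} prove that the heterogeneous cost is $(1-\delta)m\log d+O(\log\log d)$ for fixed $n,k,D,\delta$. Divide Theorem~\ref{thm:distortion} by this. If $D=0$, then $\mu_r=rk$ and the ratio is $\sum_r\omega_r$. If $m\le k$, then every $\mu_r$ equals $m$, so $\Phi_t(\mu)=m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}
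\begin{proof}
Let $\mathcal O_T(x_T)$ be the set of outputs consistent with $x_T$. With $h=n-|T|$, it has at most $2^{hb}$ elements. Assign an independent uniform $nb$-bit string to each output, and let $\phi_r$ give the first $rb$ bits. The probability that some $\ell$ elements of $\mathcal O_T(x_T)$ have the same image under $\phi_h$ is at most $2^{hb}/\ell!$. There are at most $2^{n+nb}$ pairs $(T,x_T)$. For $\ell=3nb+2$, some assignment therefore makes $\phi_h$ at most $\ell$-to-one on every such set. Fix that assignment.

Each user first writes its input under an independent one-time pad, at a cost of $b$ bits. For $r=1,\ldots,n$, release the $r$th block of $b$ bits of $\phi_n(f(x))$ by Lemma~\ref{lem:release} with parameter $r$. As in Lemma~\ref{lem:staged}, index the table by the padded inputs and the released prefix $w$. The candidates of a large set $T$ are the $r$th blocks of those outputs in $\mathcal O_T(\xi_T)$ whose prefix is $w$. There are at most $\ell$ of them, and the true block is among them at the opened entry. Finally, open additive shares of the rank of $f(x)$ in its fiber under $\phi_n$.

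Stage $r$ costs $b/r+O(\log b+n\log n)$ bits per user, which gives the stated total. The padded inputs of the users outside a coalition are uniform. The remainder of the security argument of Lemma~\ref{lem:staged} applies with $f(x)$ in place of $v$.
\end{proof}

\end{document}
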